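# A short proof of the corrected representation theorem for choice programs: is one choice enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choice constructs make the consequence operator of a logic program non-deterministic. Heyninck [2024] states that the constructive stable fixpoints of three such operators represent the stable models of Liu et al., of Marek and Remmel and, for atomic heads, of Gelfond and Zhang. We derive all three representations from one short lemma, importing only the fixpoint theorem for monotone maps. The statement needs some repairs. Limit stages must be unions, and we compute upper bounds on consistent pairs. Two quantifiers in the Marek–Remmel operator must be exchanged, as a two-rule counterexample shows. For infinite domains, computations and fixpoint constructions must be allowed the same lengths.

## 1 Introduction

In logic programming, *choice constructs* let a rule constrain a set of atoms without determining it. The rule $1\{a,b\}2\leftarrow c$, for instance, can be obeyed in three ways once $c$ is true. When such constructs occur in recursive rules, there are competing views on which models are stable [Marek and Remmel, 2004; Liu et al., 2010; Gelfond and Zhang, 2014]. Heyninck [2024] brings these views together in non-deterministic approximation fixpoint theory (AFT). His representation theorem (Proposition 10 of the full version) says that each of them is obtained by applying the same *constructive stable* construction to a suitable operator.

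The existing proof has three separate parts. The first relies on two propositions of Liu et al. [2010] about computations. The second uses a case analysis and an induction. The third relies on a characterisation from Alviano et al. [2023].

In this paper, one argument replaces all three. To reconstruct a given model $x$, a single choice suffices at each step: *take all atoms of $x$ that the available heads mention*. This choice is always permitted, and it contains every other choice that stays within $x$. We contribute: (1) a lemma making this precise, which reduces constructive stability of a total interpretation to one least fixpoint; (2) a proof of the representation theorem from this lemma and the definitions of the three semantics; and (3) a counterexample to the Marek–Remmel item as printed, with an exact description of what the printed operator represents.

The theorem is proved with the repairs listed in the abstract, which are explained in Remarks 1 and 2 and Example 3. Programs may be infinite, and no monotonicity or convexity is assumed. As in the original statement, the Gelfond–Zhang item is for atomic heads.

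**Outline of the Paper**: Section 2 fixes the background and Section 3 the operators. Section 4 contains the representation theorem, and Section 5 treats the printed Marek–Remmel operator. Sections 6 and 7 discuss related work and conclude. Complete proofs are in the appendix.

**Relation with Previous Work**: The framework and the theorem are due to Heyninck [2023; 2024]. The choice described above is the *canonical computation* of Liu and Truszczyński [2006], who study it for monotone constraints, building on Marek and Truszczyński [2004]. We observe that their argument applies to all three operators, and that for two of them the resulting map is exactly the consequence operator of the reduct.

## 2 Background and Preliminaries

### 2.1 Choice Rules and Programs

Fix a set $\mathcal A$ of atoms, and write $[x,y]=\{w\mid x\subseteq w\subseteq y\}$. A *choice atom* $C$ consists of a domain $\mathsf{dom}(C)\subseteq\mathcal A$ and a family $\mathsf{sat}(C)$ of subsets of this domain. We write $x\models C$ if $x\cap\mathsf{dom}(C)\in\mathsf{sat}(C)$. The literals $a$ and $\neg a$ stand for $(\{a\},\{\{a\}\})$ and $(\{a\},\{\emptyset\})$. Expressions such as $1\{a,b\}2$ (one or two), $1\{a,b\}$ (at least one) and $\{a,b\}\neq1$ count true atoms. We call $C$ *monotone* if satisfaction passes to supersets, and *convex* if $x\models C$ and $y\models C$ imply $w\models C$ for all $w\in[x,y]$.

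A *choice program* $\mathcal P$ is a set of rules $r$ of the form $C\leftarrow C_1,\dots,C_n$, with head $\mathsf{hd}(r)=C$. It is an *aggregate program* if all heads are atoms. The rules whose body atoms are all satisfied by $x$ form the set $\mathcal P(x)$, and $x$ is a *model* if it satisfies their heads. For a set $Q$ of rules, put

$$D(Q)=\bigcup_{r\in Q}\mathsf{dom}(\mathsf{hd}(r)),\qquad \mathit{Cn}(Q)=\{w\subseteq D(Q)\mid w\models\mathsf{hd}(r)\text{ for all }r\in Q\}.$$

The immediate consequence operator is $\mathit{IC}_{\mathcal P}(x)=\mathit{Cn}(\mathcal P(x))$. In particular, $x\in\mathit{IC}_{\mathcal P}(x)$ implies that $x$ is a model.

### 2.2 Approximation Fixpoint Theory

A *chain* of length $\lambda$ is a $\subseteq$-ascending sequence $(x_\alpha)_{\alpha\le\lambda}$ that takes unions at limit ordinals. Its *result* is $x_\lambda$. Chains start at $x_0=\emptyset$ unless stated otherwise.

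We use one standard fact [Cousot and Cousot, 1979]. If $F$ is a monotone map on a powerset, then its ordinal powers $F^\alpha(\emptyset)$ ascend and are eventually equal to its least fixpoint $\mathrm{lfp}(F)$, which is also the least $z$ with $F(z)\subseteq z$. Thus an aggregate program $Q$ with monotone body atoms has the least model $\mathrm{lfp}(T_Q)$, where $T_Q(z)=D(Q(z))$.

A chain is *well-founded* relative to a set-valued operator $O$ if $x_{\alpha+1}\in O(x_\alpha)$ for all $\alpha<\lambda$.

**Definition 1** (after Heyninck [2024]). Let $\mathcal O=(\mathcal O_l,\mathcal O_u)$ be a pair of set-valued operators, and let $(x,y)$ be *consistent*, i.e. $x\subseteq y$.

- $x\in C^c(\mathcal O_l)(y)$ if $x\in\mathcal O_l(x,y)$ and $x$ is the result of a chain that is well-founded relative to $\mathcal O_l(\cdot,y)$. We call such a chain a *construction* of $x$.
- $y\in C^c(\mathcal O_u)(x)$ if $y\in\mathcal O_u(x,y)$ and $y$ is the result of a chain starting at $x$ that is well-founded relative to $\mathcal O_u(x,\cdot)$.

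The pair $(x,y)$ is a *c-stable fixpoint* of $\mathcal O$ if both conditions hold.

### 2.3 Stable Models of Choice Programs

We state the three semantics in our notation.

**Definition 2** (after Liu et al. [2010]). A *founded computation* is a chain $(x_\alpha)_{\alpha\le\lambda}$ with result $x\in\mathit{IC}_{\mathcal P}(x)$ for which there is an ascending sequence $(\mathcal P_\alpha)_{\alpha<\lambda}$ of subsets of $\mathcal P$ such that

$$\mathcal P_\alpha\subseteq\mathcal P(w)\ \text{ for all }w\in[x_\alpha,x],\qquad x_{\alpha+1}\in\mathit{IC}_{\mathcal P_\alpha}(x_\alpha).$$

The results of founded computations are the *$\mathsf{LPST}$-stable models*.

Liu et al. take $\lambda=\omega$. We allow any ordinal and keep track of lengths, so that their case is included.

**Definition 3** (Marek and Remmel [2004]). The *closure* $\widehat C$ has the same domain as $C$, and $z\models\widehat C$ iff $w\models C$ for some $w\subseteq z$. The reduct $\mathrm{NSS}(\mathcal P,x)$ consists of the rules $a\leftarrow\widehat{C_1},\dots,\widehat{C_n}$ with $(C\leftarrow C_1,\dots,C_n)\in\mathcal P(x)$ and $a\in x\cap\mathsf{dom}(C)$. A model $x$ of $\mathcal P$ is *$\mathsf{MR}$-stable* if it is the least model of $\mathrm{NSS}(\mathcal P,x)$.

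**Definition 4** (Gelfond and Zhang [2014]). Let $\mathcal P$ be an aggregate program. The reduct $\mathrm{GZ}(\mathcal P,x)$ is obtained from $\mathcal P(x)$ by replacing each body atom $C$ with the conjunction $(E,\{E\})$ of the atoms in $E=x\cap\mathsf{dom}(C)$. A set $x$ is *$\mathsf{GZ}$-stable* if it is the least model of $\mathrm{GZ}(\mathcal P,x)$.

On literals, Definition 4 performs the usual Gelfond–Lifschitz reduction. It also drops rules with a positive body literal outside $x$, which every subset of $x$ satisfies anyway.

## 3 Approximation Operators for Choice Programs

The operators differ in the rules that they regard as available. For $z\subseteq x$ and $\sigma\in\{\mathsf{GZ},\mathsf{LPST},\mathsf{MR}\}$, let $R^\sigma_x(z)$ consist of the rules of $\mathcal P$ in which every body atom $C$ passes the following test.

| $\sigma$ | Test for the body atom $C$ |
|---|---|
| $\mathsf{GZ}$ | $x\models C$, and $z\cap\mathsf{dom}(C)=x\cap\mathsf{dom}(C)$ |
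| $\mathsf{LPST}$ | $w\models C$ for every $w\in[z,x]$ |
| $\mathsf{MR}$ | $x\models C$, and $w\models C$ for some $w\subseteq z$ |

Each test remains true when $z$ grows within $x$, and reduces to $x\models C$ when $z=x$. Hence

$$R^\sigma_x(z)\subseteq R^\sigma_x(z')\subseteq R^\sigma_x(x)=\mathcal P(x)\qquad\text{whenever }z\subseteq z'\subseteq x.\tag{M}$$

The lower bounds and the upper bound are

$$\mathcal{IC}^{\sigma,l}_{\mathcal P}(z,x)=\mathit{Cn}(R^\sigma_x(z)),\qquad \mathcal{IC}^{u}_{\mathcal P}(x,y)=\bigcup_{w\in[x,y]}\mathit{IC}_{\mathcal P}(w).$$

All of them take the value $\mathit{IC}_{\mathcal P}(x)$ at $(x,x)$. For $\sigma\in\{\mathsf{LPST},\mathsf{MR}\}$, we put $\mathcal{IC}^\sigma_{\mathcal P}=(\mathcal{IC}^{\sigma,l}_{\mathcal P},\mathcal{IC}^u_{\mathcal P})$. For $\mathsf{GZ}$, only the lower bound occurs in the theorem. We do not need Heyninck's standing assumption that all values are non-empty.

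**Example 1.** Let $\mathcal P=\{1\{p,q\}2\leftarrow;\ \ s\leftarrow1\{p,s\}\}$ and $x=\{p,q,s\}$. At $z=\emptyset$ only the first rule is available, so each lower bound offers $\{p\}$, $\{q\}$ and $\{p,q\}$. At $z=\{p,q\}$ the second rule is available for $\mathsf{LPST}$ and $\mathsf{MR}$. It is not available for $\mathsf{GZ}$, since $z$ and $x$ disagree on $s$.

**Remark 1.** We fix three points in the reading of Heyninck [2024].

1. We read "stable fixpoint" in the theorem as c-stable fixpoint, as his proof does.
2. His definition of well-founded sequences prints a greatest lower bound at limits. This would return to $\emptyset$, so we take unions.
3. His upper construction starts at $\emptyset$. It cannot proceed when $x\ne\emptyset$, because $\mathcal{IC}^u_{\mathcal P}(x,\emptyset)$ is then an empty union. We start it at $x$, as is standard for consistent pairs [Denecker et al., 2004]. One can instead keep the start at $\emptyset$ and extend the upper bound to inconsistent pairs in any way that gives $\mathit{IC}_{\mathcal P}(x)\subseteq\mathcal{IC}^u_{\mathcal P}(x,\emptyset)$, for instance by replacing $y$ with $x\cup y$. Our proofs cover both conventions.

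**Remark 2.** In our $\mathsf{MR}$-test, each body atom has its own witness $w$, as in Definition 3 and in Vanbesien et al. [2022]. Heyninck [2024] prints a test with one witness for the entire body. Section 5 shows that the theorem is false for that test.

## 4 Stable Semantics

Fix $\sigma$ and a candidate $x$. We define a deterministic map on the subsets of $x$ by

$$F^\sigma_x(z)=x\cap D(R^\sigma_x(z)).$$

It is monotone by (M). We write $c_\alpha=(F^\sigma_x)^\alpha(\emptyset)$ for its ordinal powers. The following lemma says that no way of building $x$ is faster than this iteration, and that the iteration makes only permitted choices.

**Lemma 1.**

1. If a chain $(x_\alpha)_{\alpha\le\lambda}$ has result $x$ and satisfies $x_{\alpha+1}\subseteq D(R^\sigma_x(x_\alpha))$ for all $\alpha<\lambda$, then $c_\lambda=x$.
2. If $x$ is a model of $\mathcal P$, then $c_{\alpha+1}\in\mathcal{IC}^{\sigma,l}_{\mathcal P}(c_\alpha,x)$ for every $\alpha$.

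Non-determinism therefore disappears from the test for stability.

**Proposition 1.** *Let $\mathcal P$ be a choice program, $x\subseteq\mathcal A$ and $\sigma\in\{\mathsf{GZ},\mathsf{LPST},\mathsf{MR}\}$.*

1. *$x\in C^c(\mathcal{IC}^{\sigma,l}_{\mathcal P})(x)$ holds with a construction of length $\lambda$ iff $x$ is a model and $c_\lambda=x$. Hence $x\in C^c(\mathcal{IC}^{\sigma,l}_{\mathcal P})(x)$ iff $x$ is a model and $\mathrm{lfp}(F^\sigma_x)=x$.*
2. *For $\sigma\in\{\mathsf{LPST},\mathsf{MR}\}$, the pair $(x,x)$ is a c-stable fixpoint of $\mathcal{IC}^\sigma_{\mathcal P}$ iff $x\in C^c(\mathcal{IC}^{\sigma,l}_{\mathcal P})(x)$.*

**Example 2** (Example 1 continued). The set $x$ is a model. For $\mathsf{LPST}$ and $\mathsf{MR}$ the iteration is $\emptyset,\{p,q\},x$, so $(x,x)$ is c-stable. For $\mathsf{GZ}$ it stops at $\{p,q\}$, so no other sequence of choices reaches $x$ either.

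It remains to recognise $F^\sigma_x$ in each semantics. For $\mathsf{LPST}$, its iteration is a founded computation. For $\mathsf{MR}$ and $\mathsf{GZ}$, it is the consequence operator of the reduct. This gives the representation theorem.

**Proposition 2.** *Let $\mathcal P$ be a choice program and $x\subseteq\mathcal A$, with c-stability as in Definition 1 and the operators of Section 3.*

1. *$x$ is $\mathsf{LPST}$-stable iff $(x,x)$ is a c-stable fixpoint of $\mathcal{IC}^{\mathsf{LPST}}_{\mathcal P}$.*
2. *$x$ is $\mathsf{MR}$-stable iff $(x,x)$ is a c-stable fixpoint of $\mathcal{IC}^{\mathsf{MR}}_{\mathcal P}$.*
3. *For an aggregate program $\mathcal P$, $x$ is $\mathsf{GZ}$-stable iff $x\in C^c(\mathcal{IC}^{\mathsf{GZ},l}_{\mathcal P})(x)$.*

*Item 1 also holds when computations and constructions are both required to have a given length $\lambda$, such as $\omega$. If all body atoms have finite domains, requiring length $\omega$ changes neither side.*

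With infinite domains, one cannot bound the length on one side only.

**Example 3** (cf. Liu and Truszczyński [2006]). Let $B=\{a_i\mid i\in\mathbb N\}$, and take the rules $a_0\leftarrow$, $\ a_{i+1}\leftarrow a_i$ for $i\in\mathbb N$, and $b\leftarrow(B,\{B\})$. For $x=B\cup\{b\}$ and $\sigma=\mathsf{LPST}$ we get $c_\omega=B$ and $c_{\omega+1}=x$. So $(x,x)$ is c-stable, but $x$ has no founded computation of length $\omega$.

## 5 Common Witnesses Lose Stable Models

Let $\mathcal{IC}^{\mathsf{MR}*}_{\mathcal P}$ be the operator printed by Heyninck [2024]. It differs from $\mathcal{IC}^{\mathsf{MR}}_{\mathcal P}$ in that a rule is available at $(z,x)$ only if $x$ satisfies its body and a single $w\subseteq z$ satisfies all its body atoms. The following variation on Example 7 of Son et al. [2007] refutes item 2 for this operator.

**Example 4.** Let $\mathcal P=\{a\leftarrow;\ \ p\leftarrow a,\ \{a,p\}\ne1\}$, and consider the model $x=\{a,p\}$. The empty set satisfies $\{a,p\}\neq1$, so the closure of this choice atom is always true. Thus $\mathrm{NSS}(\mathcal P,x)$ amounts to $\{a\leftarrow;\ p\leftarrow a\}$, and $x$ is $\mathsf{MR}$-stable.

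However, $\emptyset$ violates the first body atom and $\{a\}$ violates the second. The printed lower bound therefore has the value $\{\{a\}\}$ at both $(\emptyset,x)$ and $(\{a\},x)$, and no well-founded chain reaches $x$. This failure does not depend on how the upper bound or limit stages are read.

To describe what the printed operator represents, let $\mathcal P^\wedge$ arise from $\mathcal P$ by merging each body $C_1,\dots,C_n$ into one choice atom. Its domain is $\bigcup_i\mathsf{dom}(C_i)$, and it is satisfied exactly when all $C_i$ are.

**Proposition 3.** *The pair $(x,x)$ is a c-stable fixpoint of $\mathcal{IC}^{\mathsf{MR}*}_{\mathcal P}$ iff $x$ is an $\mathsf{MR}$-stable model of $\mathcal P^\wedge$. Every such $x$ is an $\mathsf{MR}$-stable model of $\mathcal P$. The converse holds if, in each rule, the body atoms are all convex or have pairwise disjoint domains.*

So item 2 as printed holds in one direction for all programs. It holds in both directions when, for example, every body consists of literals or of a single choice atom.

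## 6 Related Work

Lemma 1 is closest to Propositions 2 and 4 of Liu and Truszczyński [2006]. They show, for Horn programs with monotone constraints, that intersecting the applicable head domains with a model gives a computation that dominates all others within that model. Our proof follows theirs, with property (M) in place of monotone constraints. The same treatment of heads appears in the reduct of Marek and Remmel [2004].

The three body tests are also known. The $\mathsf{LPST}$-test is the conditional satisfaction of Son et al. [2007], and Liu et al. [2010] relate the $\mathsf{MR}$-test to the Marek–Remmel semantics. For aggregate programs, Vanbesien et al. [2022] and Alviano et al. [2023] describe all three semantics by deterministic operators. None of these characterisations is assumed here. In particular, the passage between founded computations and sequences that use all available rules, which Heyninck [2024] takes from Propositions 11 and 12 of Liu et al., follows from Lemma 1.

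Non-deterministic AFT is developed by Heyninck et al. [2024]. Killen et al. [2025] give an alternative theory of non-deterministic stable revision based on deterministic AFT, and apply it to disjunctive programs.

## 7 Conclusion

The corrected representation theorem rests on one fact: among the choices that stay within a given model, there is a greatest one, and it grows as the construction proceeds. The three semantics differ only in the test that makes a rule available. Like the original theorem, our results concern total interpretations. We have not addressed three-valued fixpoints, where the upper bound is no longer redundant.

## A Proofs for Section 4

We abbreviate $R^\sigma_x$ and $F^\sigma_x$ to $R$ and $F$.

**Proof of Lemma 1.**

*Item 1.* We show $x_\alpha\subseteq c_\alpha$ by induction. Both chains start at $\emptyset$ and take unions at limits. At a successor,

$$x_{\alpha+1}\subseteq x\cap D(R(x_\alpha))=F(x_\alpha)\subseteq F(c_\alpha)=c_{\alpha+1}.$$

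Thus $x=x_\lambda\subseteq c_\lambda\subseteq x$.

*Item 2.* Let $r\in R(c_\alpha)$. By (M), $r\in\mathcal P(x)$, so the model $x$ satisfies $\mathsf{hd}(r)$. The set $c_{\alpha+1}=x\cap D(R(c_\alpha))$ agrees with $x$ on the domain of $\mathsf{hd}(r)$, so it satisfies $\mathsf{hd}(r)$ too. Hence $c_{\alpha+1}\in\mathit{Cn}(R(c_\alpha))$. ∎

**Proof of Proposition 1.**

*Item 1.* If $x\in C^c(\mathcal{IC}^{\sigma,l}_{\mathcal P})(x)$, then $x\in\mathit{IC}_{\mathcal P}(x)$, so $x$ is a model. Lemma 1(1), applied to a construction of length $\lambda$, gives $c_\lambda=x$.

Conversely, let $x$ be a model with $c_\lambda=x$. Then also $c_{\lambda+1}=x$. By Lemma 1(2), the chain $(c_\alpha)_{\alpha\le\lambda}$ is well-founded and $x\in\mathcal{IC}^{\sigma,l}_{\mathcal P}(x,x)$.

Finally, $c_\lambda=x$ for some $\lambda$ iff $\mathrm{lfp}(F)=x$.

*Item 2.* The condition on the lower bound gives $x\in\mathit{IC}_{\mathcal P}(x)=\mathcal{IC}^u_{\mathcal P}(x,x)$. The chain consisting of $x$ alone then shows $x\in C^c(\mathcal{IC}^u_{\mathcal P})(x)$. Under the alternative convention of Remark 1, use the chain $\emptyset,x$. ∎

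**Proof of Proposition 2.** In each item, both sides imply that $x$ is a model of $\mathcal P$. For the right-hand sides this is Proposition 1, and for $\mathsf{LPST}$- and $\mathsf{MR}$-stability it follows from the definitions. A $\mathsf{GZ}$-stable $x$ satisfies every body of its reduct, so it contains every head of $\mathcal P(x)$.

We may therefore assume that $x$ is a model. By Proposition 1, each right-hand side then says that $\mathrm{lfp}(F)=x$.

*Item 1.* Here $R(z)=\bigcap_{w\in[z,x]}\mathcal P(w)$. We show that $x$ has a founded computation of length $\lambda$ iff $c_\lambda=x$. With Proposition 1, this proves the item and its version for a given length.

A founded computation with result $x$ has $\mathcal P_\alpha\subseteq R(x_\alpha)$, so $x_{\alpha+1}\subseteq D(\mathcal P_\alpha)\subseteq D(R(x_\alpha))$. Lemma 1(1) gives $c_\lambda=x$.

Conversely, let $c_\lambda=x$, and take $x_\alpha=c_\alpha$ and $\mathcal P_\alpha=R(c_\alpha)$. These programs ascend by (M), and $\mathcal P_\alpha\subseteq\mathcal P(w)$ for all $w\in[c_\alpha,x]$. Lemma 1(2) gives $c_{\alpha+1}\in\mathit{Cn}(\mathcal P_\alpha)=\mathit{IC}_{\mathcal P_\alpha}(c_\alpha)$. At $\alpha=\lambda$ it gives $x\in\mathit{IC}_{\mathcal P}(x)$.

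*Item 2.* Let $z\subseteq x$. A rule of $\mathcal P(x)$ lies in $R(z)$ iff $z$ satisfies the closures of its body atoms. Its copies in the reduct have as heads the atoms of $x$ in its head domain. Hence $T_{\mathrm{NSS}(\mathcal P,x)}(z)=F(z)$. The two maps have the same ordinal powers, so the least model of the reduct is $\mathrm{lfp}(F)$.

*Item 3.* Let $z\subseteq x$. A rule of $\mathcal P(x)$ lies in $R(z)$ iff $x\cap\mathsf{dom}(C)\subseteq z$ for each of its body atoms $C$, that is, iff $z$ satisfies its reduced body. Its head lies in the model $x$. Hence $T_{\mathrm{GZ}(\mathcal P,x)}(z)=F(z)$, and again the least model of the reduct is $\mathrm{lfp}(F)$.

*Finite domains.* Let $\sigma=\mathsf{LPST}$ and $r\in R(c_\omega)$, and suppose that the union $E$ of the body domains of $r$ is finite. Choose $i<\omega$ with $c_\omega\cap E\subseteq c_i$. Every $w\in[c_i,x]$ agrees on $E$ with $w\cup c_\omega\in[c_\omega,x]$, and so satisfies the body of $r$. Thus $r\in R(c_i)$. If all body domains are finite, it follows that $F(c_\omega)\subseteq\bigcup_{i<\omega}F(c_i)=c_\omega$, so $c_\omega=\mathrm{lfp}(F)$. ∎

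## B Proofs for Section 5

**Proof of Proposition 3.** A common witness for a body is exactly a witness for the merged atom. Merging does not change $\mathit{IC}_{\mathcal P}$ or the models. So $\mathcal{IC}^{\mathsf{MR}*}_{\mathcal P}=\mathcal{IC}^{\mathsf{MR}}_{\mathcal P^\wedge}$, and the first claim is Proposition 2(2) for $\mathcal P^\wedge$.

A common witness is also a witness for each body atom. The map $F^{\mathsf{MR}}_x$ of $\mathcal P^\wedge$ is therefore pointwise contained in that of $\mathcal P$. If the former has least fixpoint $x$, so has the latter. Propositions 1 and 2 give the second claim.

For the last claim, let $x$ satisfy a body $C_1,\dots,C_n$, and let $w_i\subseteq z\subseteq x$ with $w_i\models C_i$ for each $i$. If all $C_i$ are convex, then $z$ is a common witness. If their domains are pairwise disjoint, then $\bigcup_i(w_i\cap\mathsf{dom}(C_i))$ is one. Under the hypothesis, the two operators thus coincide on consistent pairs, and Proposition 2(2) applies. ∎
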